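\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\Voff}{V_{\mathrm{off}}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opt}{opt}
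\DeclareMathOperator{\diag}{diag}

\title{Offline-to-Online Linear Bandits under Arbitrary Coverage:\\
Gaussian-Width Regret with One Oracle Call per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much an arbitrary offline design
helps in linear bandits whose actions lie in the unit ball of an arbitrary norm.
Let $\rho_k$ be the Gaussian width of the offline error that would remain if the
best $k$ linear functionals of the parameter were revealed. On the hardest action
set in the ball, the minimax regret is
$\widetilde\Theta(\min\{T,\min_k(k\sqrt T+T\rho_k)\})$.
We also show that Gaussian-width guarantees do not require solving a design
problem. Under the usual normalization, a sampling algorithm with one linear
optimization per round attains this bound on every action set. It also has an
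instance-dependent bound in terms of the widths of subsets of near-optimal
actions. With a Gaussian prior, unmodified Thompson sampling attains the width
bound in every round, with no logarithmic factor and even when the offline data
were collected adaptively. The upper bounds come from one inequality, which
compares the distribution of a perturbed maximizer with the optimal designs on
subsets of the actions.
\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner repeatedly picks an action from a set
$\cA\subset\R^d$ and observes a noisy reward whose mean is linear in the action.
Its regret is the reward lost over $T$ rounds relative to the best action. In the
\emph{offline-to-online} version, the learner starts with a log of earlier
observations. This raises two questions. How much regret does a given log save?
Can a practical algorithm collect the saving?

\citet{source} showed that Gaussian width is central to the first question.
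Suppose that $\cA$ is the Euclidean ball and that the log covers all but $k$
directions well. Earlier analyses gave regret $\widetilde O(\sqrt{dkT})$.
Their algorithm GW-OOPE minimizes a Gaussian width in each elimination phase and
obtains $\widetilde O(k\sqrt T)$, which they prove to be optimal. They ask for
matching bounds under arbitrary coverage, and whether the analysis of Thompson
sampling also loses the factor $\sqrt{d/k}$. The second question is open as well.
GW-OOPE maintains a set of surviving actions and solves an exact design problem
over it. Neither step is known to be tractable when $\cA$ is exponentially large.

Our main observation is that Gaussian sampling solves the design problem
implicitly. Perturb an estimate of the parameter by Gaussian noise and play the
maximizing action. If a typical action chosen in this way teaches little about
the maximizer, then so does every design supported on the typical actions. But
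the best such design leaves only a small error on those actions. Hence the
sampler either learns quickly or already has small regret. The optimal design
appears in this argument, but the algorithm never computes it.
Our contributions, summarized in Table~\ref{tab:results}, are as follows.
\begin{enumerate}
\item We give an algorithm that uses one linear optimization per round and has
worst-case and instance-dependent Gaussian-width regret bounds for every action
set and offline design (Theorem~\ref{thm:main}). It is the staged sampler of
\citet{gopalan}, previously known to have regret $O(d\sqrt T)$, combined with the
data splitting of \citet{source}. To our knowledge, no oracle-efficient
Gaussian-width regret bound was known under bandit feedback, even without
offline data.
\item We identify the minimax rate for every offline design and every norm ball,
in the worst case over action sets in that ball. It is
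$\min_k(k\sqrt T+T\rho_k)$, capped at $T$, up to factors of $\sqrt{\log T}$ and
$\log d$ (Corollary~\ref{cor:minimax}). Thus the decomposition into $k$ uncovered
directions and a covered remainder describes every log.
\item We prove that exact Thompson sampling with a Gaussian prior satisfies the
width bound in each round without logarithmic loss (Theorem~\ref{thm:ts}). Its
Bayesian regret with $k$ uncovered directions is therefore $O(k\sqrt T)$.
\end{enumerate}

Section~\ref{sec:setting} introduces the model and two notions of width.
Section~\ref{sec:design} states the comparison between sampling and optimal
design. Section~\ref{sec:ts} applies it to Thompson sampling, where the argument
is shortest. Section~\ref{sec:regret} treats a fixed unknown parameter and gives
the lower bounds. The appendix discusses earlier work and contains all proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
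\toprule
\textbf{Algorithm} & \textbf{Regret} & \textbf{Computation}\\
\midrule
OOPE \citep{vijayan} & $\sqrt{dkT}$ ($k$-uncovered ball) & design, elimination\\
GW-OOPE \citep{source} & $k\sqrt T$ ($k$-uncovered ball) & design, elimination\\
StaGS \citep{gopalan} & $d\sqrt T$ (no offline data) & one call per round\\
Algorithm~\ref{alg} \textbf{[this paper]} & $\min_k(k\sqrt T+T\rho_k)$ & one call per round\\
Thompson sampling \textbf{[this paper]} & the same (Bayesian) & one call per round\\
\midrule
Lower bound \textbf{[this paper]} & the same (hardest set) & unrestricted\\
\bottomrule
\end{tabular}
\caption{Leading terms, without logarithms or the cap at $T$. The last three rows
hold for every offline design. The lower bound is for the hardest action set in
a given norm ball.}
\label{tab:results}
\end{table}

\section{Problem Setting: Offline Data and a Linear Oracle}\label{sec:setting}

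The action set $\cA\subset\R^d$ is nonempty and compact, and $\theta_*\in\R^d$ is
unknown. The offline data are $(x_s,y_s)_{s\le\Toff}$, with
$y_s=\ip{x_s,\theta_*}+\eta'_s$. The vectors $x_s$ are fixed, except in
Section~\ref{sec:ts}, and need not belong to $\cA$. In round $t$ the learner plays
$A_t\in\cA$ and observes $R_t=\ip{A_t,\theta_*}+\eta_t$. All noise variables are
independent standard Gaussians. We assume that $\Voff=\sum_sx_sx_s^\top$ is
invertible, with eigenvalues $\nu_1\le\dots\le\nu_d$.%
\footnote{Theorems~\ref{thm:ts} and~\ref{thm:main} only need $\Lambda+\Voff\succ0$
for the matrix $\Lambda$ appearing there, so they include the purely online problem.}

Let $h(\theta)=\max_{a\in\cA}\ip{a,\theta}$. A \emph{linear oracle} returns a
measurable choice of maximizer $\opt(\theta)$. Put $a_*=\opt(\theta_*)$ and
\[
\Delta(a)=\ip{a_*-a,\theta_*},\qquad
\cA(\epsilon)=\{a\in\cA:\Delta(a)\le\epsilon\},\qquad
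\Reg_T=\E\sum_{t=1}^T\Delta(A_t).
\]
The \emph{usual normalization} is $\cA\subseteq B_2^d$ and $\norm{\theta_*}_2\le1$.
We impose it only where stated. Throughout,
\[
m=1+\lceil\log_2T\rceil\le T,\qquad
\kappa(M)=\max\Bigl\{1,\ \max_{a\in\cA}\norm{a}_{M^{-1}}^2\Bigr\}.
\]
A design on a compact set $\cB$ is a probability measure $\lambda$ on $\cB$, and
$V(\lambda)=\int aa^\top d\lambda(a)$. For $M\succ0$, the expected uniform
prediction error on $\cB$ is the Gaussian width
\[
w(\cB,M)=\E\max_{a\in\cB}|\ip{a,Z}|,\qquad Z\sim\cN(0,M^{-1}).
\]

\begin{definition}[Design width]
For compact $\cX$, $M\succ0$ and real $n\ge0$, let
\[
W_n(\cX,M)=\sup_{\cB\subseteq\cX}\ \min_{\lambda\text{ on }\cB}\
w\bigl(\cB,M+nV(\lambda)\bigr),
\]
where $\cB$ ranges over nonempty compact sets.
\end{definition}

This is the accuracy that an optimally designed phase of length $n$ can guarantee,
whichever actions have survived. It is nondecreasing in $\cX$ and nonincreasing in
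$n$ and $M$. For $0<c\le1$,
\begin{equation}\label{eq:scale}
W_{cn}(\cX,M)\le W_{cn}(\cX,cM)=\frac{W_n(\cX,M)}{\sqrt c},\qquad
w(\cA,M)\le\sqrt{1+n\kappa(M)}\,W_n(\cA,M).
\end{equation}
The last inequality holds because $V(\lambda)\preceq\kappa(M)M$ for every design
on $\cA$.

For a subspace $F$ with basis matrix $U$, put $\Sigma_F(M)=U(U^\top MU)^{-1}U^\top$,
with $\Sigma_{\{0\}}(M)=0$. This is the covariance of $\cN(0,M^{-1})$ conditioned
on its component orthogonal to $F$.

\begin{definition}[Residual width]
For $0\le k\le d$ and $n>0$, with $Z_F\sim\cN(0,\Sigma_F(M))$, let
\[
\rho_k(\cX,M)=\min_{\dim F=d-k}\E\max_{a\in\cX}|\ip{a,Z_F}|,\qquad
\Phi_n(\cX,M)=\min_{0\le k\le d}\Bigl\{\frac k{\sqrt n}+\rho_k(\cX,M)\Bigr\}.
\]
\end{definition}

Thus $\rho_k(\cX,\Voff)$ is the error of the offline estimate once $k$ linear
functionals of $\theta_*$ are revealed.

\begin{remark}[Relation to \citet{source}]\label{rem:regimes}
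If $\cX\subseteq B_2^d$, taking $F$ to be spanned by the top $d-k$ eigenvectors
gives $\rho_k(\cX,\Voff)^2\le\sum_{i>k}1/\nu_i$. Their $k$-uncovered regime has
$\nu_i\ge(d-k)T/k$ for $i>k$, so $\Phi_T\le2k/\sqrt T$. Their equally-covered
regime has $\nu_1\gtrsim\Toff/d$, and the choices $k=0$ and $k=d$ give
$\Phi_T\lesssim d/\sqrt{T+\Toff}$.
\end{remark}

\section{Sampling and Optimal Design}\label{sec:design}

\subsection{The Cost of $k$ Uncovered Directions}

One could learn $k$ coordinates online and treat the remaining offline error as
misspecification. In general, however, misspecification of size $\rho$ costs about
$\sqrt k\,\rho$ per round \citep{lsw}. Offline noise is not amplified in this way
if the design targets the $k$ coordinates and treats the others as nuisance
parameters.

\begin{lemma}[Bounds on the design width]\label{lem:rank}
For compact $\cX$, $M\succ0$ and $n>0$, we have $W_n(\cX,M)\le\Phi_n(\cX,M)$.
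If $\cX$ is finite, then also
\[
W_n(\cX,M)\le\sqrt{\frac{2d_n\log(2|\cX|)}n},\qquad
d_n=\max_{\lambda\text{ on }\cX}\tr\bigl(nV(\lambda)(M+nV(\lambda))^{-1}\bigr)\le d.
\]
\end{lemma}

\subsection{The Design Produced by Sampling}

Fix a center $\mu\in\R^d$ and a precision matrix $M\succ0$. Let
$Z\sim\cN(0,M^{-1})$ and $A=\opt(\mu+Z)$. The function $x\mapsto\E h(x+Z)$ is smooth
and convex, with gradient $\E\opt(x+Z)$. Let $G\succeq0$ be its Hessian at $\mu$.
Differentiating the Gaussian density gives
\begin{equation}\label{eq:stein}
\E[AZ^\top]=GM^{-1}.
\end{equation}
Define
\begin{equation}\label{eq:objects}
\gamma=\E\ip{A,Z}=\tr(GM^{-1}),\qquad Q=M^{-1}GM^{-1},\qquad s=\E[A^\top QA].
\end{equation}
The number $\gamma$ measures how much the chosen action exploits the perturbation,
and it will control regret. To first order, adding $aa^\top$ to $M$ lowers
$\E h(\mu+Z)$ by $a^\top Qa/2$. So $s$ measures how much the sampler learns.
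Write $\chi(p)=p\sqrt{\log(e/p)}$, with $\chi(0)=0$. This function is increasing
on $[0,1]$.

\begin{lemma}[Sampling versus optimal design]\label{lem:key}
There is a universal constant $C_0\ge1$ such that, for all $\mu$, $M$ and $n>0$,
\begin{equation}\label{eq:key}
\gamma\le C_0W_n(\cA,M)+6ns .
\end{equation}
More generally, partition $\cA$ into finitely many Borel cells $\cC_i$, and let
$q_i=\bP(A\in\cC_i)$. Put $p_i=\min\{q_i,1-q_i\}$ if $\cC_i$ is a singleton, and
$p_i=q_i$ otherwise. Then
\begin{equation}\label{eq:keylocal}
\gamma\le C_0\sum_{i:\,q_i>0}\chi(p_i)\,W_{q_in}(\overline{\cC_i},M)+6ns .
\end{equation}
\end{lemma}

In $n$ draws the sampler would visit $\cC_i$ about $q_in$ times. The lemma credits
it with an optimal design of that size on each cell. The dimension and the number
of actions do not appear.

\section{Thompson Sampling with Offline Data}\label{sec:ts}

We begin with the Bayesian problem, in which $\theta_*\sim\cN(\mu_0,\Lambda^{-1})$.
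Here each offline action may depend on the earlier offline observations and on
independent randomness. The posterior before round $t$ is still Gaussian, say
$\cN(\mu_t,M_t^{-1})$, with $M_t=\Lambda+\Voff+\sum_{r<t}A_rA_r^\top$.
Thompson sampling plays $\opt$ of a draw from this posterior.

\begin{theorem}[Thompson sampling upper bound]\label{thm:ts}
Let $\kappa=\kappa(\Lambda+\Voff)$. Conditionally on the offline data, the Bayesian
regret $\E\Delta(A_t)$ of round $t$ is nonincreasing in $t$, and for every $T\ge1$,
\[
\E\Delta(A_T)\lesssim\sqrt\kappa\,W_T(\cA,\Lambda+\Voff),\qquad
\E\sum_{t\le T}\Delta(A_t)\lesssim\sqrt\kappa\,T\,W_T(\cA,\Lambda+\Voff).
\]
\end{theorem}

The proof uses the regret itself as a potential. Evaluate \eqref{eq:objects} at the
current posterior. Then $\gamma$ equals the conditional regret of the round, and
it decreases in expectation by at least $s/(2\kappa)$. Inequality \eqref{eq:key}
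becomes a recursion for the regret.

If $\cA\subseteq B_2^d$ and $\Lambda\succeq I$, then $\kappa=1$.
Lemma~\ref{lem:rank} and Remark~\ref{rem:regimes} then give Bayesian regret
$O(k\sqrt T)$ in the $k$-uncovered regime. In this sense Thompson sampling has no
$\sqrt{d/k}$ gap.

\section{Regret Minimization with a Fixed Parameter}\label{sec:regret}

When $\theta_*$ is fixed, unmodified Thompson sampling can have linear regret over
very long horizons \citep{hamidi}. We follow \citet{gopalan} and hold the sampling
center fixed during stages of doubling length. Each center uses its own block of
the offline data. Algorithm~\ref{alg} takes a regularizer $\Lambda\succeq0$, and it
needs no knowledge of $k$, of any width, or of the gaps.

\begin{algorithm}[t]
\caption{Offline-to-Online Gaussian Sampling}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} oracle $\opt$, offline data, horizon $T$, matrix $\Lambda\succeq0$
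\STATE Form independent blocks $b^1,\dots,b^m\sim\cN(\Voff\theta_*/m,\Voff/m)$ (Lemma~\ref{lem:split})
\STATE $M_0\gets\Lambda+\Voff/m$, \ $M\gets M_0$, \ $y\gets0$
\FOR{stage $j=1,\dots,m$}
\STATE $\mu_j\gets M^{-1}(b^j+y)$; then reset $M\gets M_0$ and $y\gets0$
\FOR{rounds $t\le T$ with $2^{j-2}<t\le2^{j-1}$}
\STATE Draw $Z_t\sim\cN(0,M^{-1})$, play $A_t=\opt(\mu_j+6Z_t)$, and observe $R_t$
\STATE $M\gets M+A_tA_t^\top$, \ $y\gets y+R_tA_t$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Gaussian-width regret with a linear oracle]\label{thm:main}
Suppose that $\norm{\theta_*}_\Lambda\le1$, and let $\kappa=\kappa(M_0)$.
Algorithm~\ref{alg} satisfies the following bounds.
\begin{enumerate}
\item[(a)] For every compact $\cA$,
\[
\Reg_T\lesssim\sqrt{\kappa m}\;T\,W_T(\cA,\Lambda+\Voff).
\]
\item[(b)] Suppose that all gaps are at most $2$, and put $\epsilon_i=2^{1-i}$.
There is a universal $c_0>0$ with the following property. If $0\le\ell\le m$ and
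$n_0,\dots,n_\ell\ge0$ satisfy
\begin{equation}\label{eq:budgets}
W_{n_i}\bigl(\cA(\epsilon_i),M_0\bigr)\le c_0\epsilon_i/\sqrt m
\qquad(0\le i\le\ell),
\end{equation}
then
\[
\Reg_T\lesssim T\epsilon_\ell+\kappa m^3\sum_{i=0}^\ell\epsilon_in_i .
\]
If $\cA(\epsilon_\ell/2)=\{a_*\}$, the term $T\epsilon_\ell$ can be replaced by $1$.
\end{enumerate}
\end{theorem}

Under the usual normalization we take $\Lambda=I$, and then $\kappa=1$. With
$\Lambda=0$, part (a) holds for every $\theta_*\in\R^d$. The algorithm almost surely
plays extreme points, so in both parts $\cA$ may first be replaced by the closure
of the extreme points of its convex hull.

Part (b) has the form of the GW-OOPE guarantee \citep[Theorem~5.1]{source}: each
accuracy level is charged its gap times the size of a design that reaches that
accuracy. Our bound is in expectation and has more logarithmic factors. It also
takes a supremum over subsets, and Proposition~\ref{prop:oracle} below explains why
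such a supremum appears.

\begin{corollary}[Explicit rates]\label{cor:rates}
Under the usual normalization, run Algorithm~\ref{alg} with $\Lambda=I$, and write
$\rho_k=\rho_k(\cA,\Voff)$. Then
\[
\Reg_T\lesssim\sqrt m\,\min_k\bigl\{k\sqrt T+T\rho_k\bigr\}
\le\sqrt m\,\min_k\Bigl\{k\sqrt T+T\Bigl(\sum_{i>k}\frac1{\nu_i}\Bigr)^{1/2}\Bigr\}.
\]
If $\cA$ is finite, then $\Reg_T\lesssim\sqrt{m\,d_TT\log(2|\cA|)}$, where $d_T$ is
computed at $M=\Voff$. If $k\ge1$ and all actions other than $a_*$ have gap at least
$\Delta_{\min}\in(0,2]$, where $\Delta_{\min}\ge2m\rho_k/c_0$, then
$\Reg_T\lesssim m^4k^2/\Delta_{\min}$.
\end{corollary}

In particular, the rate $\widetilde O(k\sqrt T)$ holds on every action set in
$B_2^d$ as soon as $\sum_{i>k}1/\nu_i\le k^2/T$.

\subsection{Regret Lower Bounds}

Let $\cK$ be the unit ball of a norm on $\R^d$, and let $K\ge1$ be the
$K$-convexity constant of that norm (Lemma~\ref{lem:pisier}). We always have
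$K\lesssim\log(2d)$. For an $\ell_p$ ball with $1<p<\infty$, $K$ is bounded in terms
of $p$ alone.

\begin{theorem}[Lower bound for arbitrary coverage]\label{thm:lower}
For every $\cK$, $\Voff\succ0$ and $T\ge1$, there is a compact convex set
$\cA\subseteq\cK$ with the following property. For every learner there is a
$\theta_*$, with all gaps at most $2$, such that
\[
\Reg_T\gtrsim\frac TK\min\{1,\Phi_T(\cK,\Voff)\}.
\]
The same bound holds for the Bayesian regret under the prior
$\cN(0,\Voff^{-1}/1024)$.
\end{theorem}

\begin{corollary}[Minimax regret]\label{cor:minimax}
Let $r_T=\min\{T,\ \min_k(k\sqrt T+T\rho_k(\cK,\Voff))\}$. For every $\cK$,
$\Voff\succ0$ and $T\ge1$,
\[
\frac{r_T}{\log(2d)}\ \lesssim\
\sup_{\cA\subseteq\cK}\ \inf_{\mathrm{learner}}\
\sup_{\theta_*:\ \max_{a}\Delta(a)\le2}\Reg_T
\ \lesssim\ r_T\sqrt{\log(2T)}.
\]
\end{corollary}

This corollary assumes no Euclidean normalization. Its upper bound therefore
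precedes Algorithm~\ref{alg} by a short fixed design that makes $\kappa=1$.
Theorem~\ref{thm:lower} also shows that, when $\kappa=1$ and $\Phi_T\le1$, Thompson
sampling is optimal within a factor $O(K)$ in the worst case over Gaussian priors
and action sets in $\cK$.

A particular action set can be easier than its subsets, because it may contain
unusually informative actions. A linear oracle need not reveal such actions.

\begin{proposition}[Oracle lower bound]\label{prop:oracle}
Let $d\ge2$ and $J\ge1$. Let $T\ge md^2$ be a multiple of $d$, and let
$\Voff=(T/d)I$. There is a random action set $\cA$ that always satisfies
$\kappa(\Voff/m)=1$ and
\[
T\min_{\lambda\text{ on }\cA}w\bigl(\cA,\Voff+TV(\lambda)\bigr)
\lesssim\sqrt{dT\log(2dJ)},
\]
and for which the following holds. Every learner that accesses $\cA$ only through
at most $J$ oracle calls, and plays only points returned by them, has expected
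regret $\gtrsim d\sqrt T$ for some $\theta_*$.
\end{proposition}

So no such learner with polynomially many calls satisfies
Theorem~\ref{thm:main}(a) with the supremum over subsets removed.

\section{Conclusion}

Gaussian sampling collects the benefit of offline data without elimination or
design optimization. On the hardest action set in any norm ball, that benefit is
described by one tradeoff between the number of directions learned online and the
width of the remaining offline error.

Several gaps remain. Without offline data and on the hardest action sets,
Theorem~\ref{thm:main}(a) is weaker by $\sqrt{\log T}$ than the bound of
\citet{gopalan}, and we do not know whether this factor can be removed in general.
Corollary~\ref{cor:minimax} does not determine the minimax regret of each
individual action set, and its hard set need not contain the logged actions.
Finally, we handle adaptive logs only in the Bayesian setting.

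\subsection*{AI use statement}
The results and text of this paper were produced by an AI system. The proofs have
not been independently reviewed.

\appendix

\section{Notation}

We write $\norm{x}_M^2=x^\top Mx$, and $B_2^d$ is the Euclidean unit ball. The
symbols $\lesssim$ and $\gtrsim$ hide universal constants, while $\widetilde O$ and
$\widetilde\Theta$ also hide logarithms. The vector $g$ is standard Gaussian in
$\R^d$. The operator $\E_t$ conditions on the state of the algorithm just before
it samples in round $t$.

\section{Related Work}

\paragraph{Regret with offline data.}
\citet{vijayan} combine elimination with an extended D-optimal design, and
\citet{ckt} combine optimism with pessimism. \citet{source} is the starting point
of this paper. We take from it the model, the coverage regimes and the Gaussian
splitting of the log. Its general upper bound applies to every compact action set,
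and its matching lower bounds for cumulative regret concern the Euclidean ball in
two regimes.

\paragraph{Design and Gaussian width.}
Gaussian-width designs were introduced for pure exploration by \citet{katz} and for
regret by \citet{wagenmaker}. The latter use a supremum of optimal widths over
near-optimal sets, which is the model for our $W_n$. Their oracle-efficient
algorithm is for semi-bandit feedback. \citet{maiti} show that width characterizes
fixed-design identification, and that adaptive sampling can do polynomially better
on some action sets. The proof of Lemma~\ref{lem:rank} uses the classical
$D_s$-optimality criterion \citep{kiefer}.

\paragraph{Sampling with a fixed parameter.}
Linear Thompson sampling with inflated variance has regret
$\widetilde O(d^{3/2}\sqrt T)$ \citep{agrawal,abeille}. The closest algorithmic work
is \citet{gopalan}, who obtains $O(d\sqrt T)$ with one oracle call per round. The
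stage structure of Algorithm~\ref{alg} and the cancellation in
Lemma~\ref{lem:cancel} are from that paper, which also tracks the smoothed support
function under rank-one updates. Our new ingredient is Lemma~\ref{lem:key}, which
replaces the dimension by a width and allows localization. Hessians of smoothed
support functions are standard in the analysis of perturbed leaders
\citep{abernethy,wei}.

\paragraph{Bayesian regret.}
Existing bounds for Thompson sampling and its variants use the dimension, the
entropy of the optimal action, or covering numbers
\citep{russo,dong,gouverneur,zhu}. Like the information ratio of \citet{russo},
Lemma~\ref{lem:key} trades regret against learning. It measures learning by the
effect of an observation on the choice of action.

\section{Missing Results and Details for Section~\ref{sec:design}}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Fix a compact $\cB\subseteq\cX$ and a subspace $F$ of dimension $d-k$, with basis
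matrix $U$. Write $M_\lambda=M+nV(\lambda)$. Choose a design $\lambda$ on $\cB$ that
maximizes
\[
\log\det M_\lambda-\log\det(U^\top M_\lambda U).
\]
The gradient of this expression with respect to $M_\lambda$ is
$S=M_\lambda^{-1}-\Sigma_F(M_\lambda)$. The matrix $M_\lambda^{1/2}SM_\lambda^{1/2}$
is an orthogonal projection of rank $k$. Hence $S\succeq0$ has rank $k$, and
$\tr(SM_\lambda)=k$. Moving $\lambda$ toward a point mass cannot increase the
objective, so
\begin{equation}\label{eq:kkt}
a^\top Sa\le\tr(SV(\lambda))\le k/n\qquad(a\in\cB).
\end{equation}
A vector with law $\cN(0,M_\lambda^{-1})$ is the sum of $S^{1/2}g$ and an independent
Gaussian vector with covariance $\Sigma_F(M_\lambda)\preceq\Sigma_F(M)$. Let $\Pi$
project onto the range of $S$. By \eqref{eq:kkt}, the first summand contributes at
most $\sqrt{k/n}\,\E\norm{\Pi g}_2\le k/\sqrt n$ to the width. For the best $F$, the
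second contributes at most $\rho_k(\cX,M)$ by Lemma~\ref{lem:gauss}(i).

For the second claim take $F=\{0\}$. The first inequality in \eqref{eq:kkt} gives
$\norm{a}^2_{M_\lambda^{-1}}\le d_n/n$ on $\cB$. Now apply the usual bound on the
maximum of $2|\cB|$ centered Gaussian variables.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
It suffices to prove \eqref{eq:keylocal}. Discard the cells with $q_i=0$.

\emph{Step 1 (Layers).}
Let $s_i=\E[A^\top QA\mid A\in\cC_i]$, so that $\sum_iq_is_i=s$. For integers
$j\ge0$ define the nonempty compact sets
\[
\cB_{ij}=\{a\in\overline{\cC_i}:a^\top Qa\le2^{j+1}s_i\}.
\]
Let $E_{ij}$ be the event that $A\in\cC_i$ and $j$ is the least index with
$A\in\cB_{ij}$. These events partition the sample space up to a null set, also when
some $s_i$ is zero. Markov's inequality gives $\bP(E_{ij})\le2^{-j}q_i$.

\emph{Step 2 (A comparison design).}
Let $n_{ij}=3^{-j}q_in$, and let $\lambda_{ij}$ be a design on $\cB_{ij}$ that
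minimizes $w(\cB_{ij},M+n_{ij}V(\lambda))$. Put
$D=\sum_{i,j}n_{ij}V(\lambda_{ij})$. This is a deterministic matrix, and
\begin{equation}\label{eq:cost}
\tr(QD)\le\sum_{i,j}3^{-j}q_in\cdot2^{j+1}s_i=6ns.
\end{equation}
By the definition of $W$ and \eqref{eq:scale},
\begin{equation}\label{eq:layerwidth}
w(\cB_{ij},M+D)\le W_{n_{ij}}(\overline{\cC_i},M)
\le3^{j/2}W_{q_in}(\overline{\cC_i},M).
\end{equation}
Realize $Z$ as $Y+Z'$, with independent centered Gaussian summands of covariances
$\Sigma_Y=M^{-1}-(M+D)^{-1}$ and $(M+D)^{-1}$. Then
$\gamma=\E\ip{A,Y}+\E\ip{A,Z'}$.

\emph{Step 3 (The part that the design would reveal).}
The action $A$ is a function of $Z$, and $\E[Y\mid Z]=\Sigma_YMZ$. By
\eqref{eq:stein}, Lemma~\ref{lem:gauss}(iii) and \eqref{eq:cost},
\[
\E\ip{A,Y}=\tr(G\Sigma_Y)\le\tr(GM^{-1}DM^{-1})=\tr(QD)\le6ns.
\]

\emph{Step 4 (The remaining error).}
On $E_{ij}$ we have $\ip{A,Z'}\le\max_{a\in\cB_{ij}}|\ip{a,Z'}|$.
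Lemma~\ref{lem:gauss}(ii) allows the event to depend on $Z'$. Together with
\eqref{eq:layerwidth}, it gives
\[
\E[\mathbf 1_{E_{ij}}\ip{A,Z'}]
\le3\chi(2^{-j}q_i)\,3^{j/2}W_{q_in}(\overline{\cC_i},M)
\le3\sqrt{1+j}\Bigl(\frac{\sqrt3}2\Bigr)^{j}\chi(q_i)W_{q_in}(\overline{\cC_i},M).
\]
If $\cC_i=\{a\}$, only $j=0$ occurs, and
$\E[\mathbf 1_{\{A=a\}}\ip{a,Z'}]=-\E[\mathbf 1_{\{A\ne a\}}\ip{a,Z'}]$.
We may then use whichever of the two events is less likely, which replaces
$\chi(q_i)$ by $\chi(p_i)$. Summing over $i$ and $j$ proves the lemma with
$C_0=3\sum_{j\ge0}\sqrt{1+j}\,(\sqrt3/2)^j$.
\end{proof}

\section{Missing Results and Details for Section~\ref{sec:ts}}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Condition on the offline data. Let $G_t,Q_t,\gamma_t,s_t$ be the quantities of
Section~\ref{sec:design} at $(\mu_t,M_t)$. Given the history, $A_t$ is independent
of $\theta_*$ and has the law of $a_*$. Hence
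\[
\E_t\Delta(A_t)=\E_t\ip{a_*,\theta_*-\mu_t}=\gamma_t=\tr(G_tM_t^{-1}).
\]
Now condition also on $A_t$. Then $M_{t+1}$ is fixed, and
$\mu_{t+1}\sim\cN(\mu_t,M_t^{-1}-M_{t+1}^{-1})$. Smoothing $h$ with covariance
$M_{t+1}^{-1}$ and then with covariance $M_t^{-1}-M_{t+1}^{-1}$ is the same as
smoothing it with $M_t^{-1}$. Differentiating twice shows that $G_{t+1}$ has
conditional mean $G_t$. By the Sherman--Morrison formula,
\[
\gamma_t-\E_t\gamma_{t+1}
=\E_t\tr\bigl(G_t(M_t^{-1}-M_{t+1}^{-1})\bigr)
=\E_t\frac{A_t^\top Q_tA_t}{1+\norm{A_t}^2_{M_t^{-1}}}
\ge\frac{s_t}{2\kappa}.
\]
Thus $u_t=\E\gamma_t$ is nonincreasing. Since $M_t\succeq M_1$, inequality
\eqref{eq:key} gives, for every $n>0$,
\begin{equation}\label{eq:recursion}
u_t\le C_0W_n(\cA,M_1)+12\kappa n(u_t-u_{t+1}).
\end{equation}
Let $\omega=W_T(\cA,M_1)$. If $\omega=0$, then $\cA=\{0\}$ by \eqref{eq:scale}. So we
may assume that $u_T>2C_0\omega>0$. For $t\le T$, take $n=T(2C_0\omega/u_t)^2\le T$.
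By \eqref{eq:scale}, the first term on the right of \eqref{eq:recursion} is at most
$u_t/2$. Therefore
\[
1\le96\kappa C_0^2T\omega^2\,\frac{u_t-u_{t+1}}{u_t^3}.
\]
The fractions with $t<T$ sum to at most $\int_{u_T}^\infty x^{-3}dx=1/(2u_T^2)$. The
fraction with $t=T$ is at most $1/u_T^2$. Summing gives
$u_T\le12C_0\sqrt\kappa\,\omega$. The cumulative bound follows by applying this
to each round and using $W_t\le\sqrt{T/t}\,W_T$.
\end{proof}

\section{Missing Results and Details for Section~\ref{sec:regret}}

\subsection{Regret Upper Bounds}

Let $M_t$ be the matrix used by Algorithm~\ref{alg} in round $t\ge1$. In stage $j$
the maximizer is almost surely unique, so $A_t=\opt(\mu_j/6+Z_t)$. Let $\gamma_t$
and $s_t$ be given by \eqref{eq:objects} at $(\mu_j/6,M_t)$. The first lemma adapts
the argument of \citet{gopalan} to offline data.

\begin{lemma}[Regret and perturbation]\label{lem:cancel}
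If $\norm{\theta_*}_\Lambda\le1$, then $\Reg_T\le12\,\E\sum_{t\le T}\gamma_t$.
\end{lemma}

\begin{proof}
Let $\phi(z)=\max_{a\in\cA}\{\ip{a-a_*,z}-\Delta(a)\}$. This function is convex and
nonnegative, and $\phi(0)=0$. In stage $j$ put $e_j=\mu_j-\theta_*$. The action
$A_t$ attains the maximum in $\phi(e_j+6Z_t)$, so
\[
\Delta(A_t)=\ip{A_t-a_*,e_j}+6\ip{A_t-a_*,Z_t}-\phi(e_j+6Z_t).
\]
The first term is at most $\frac12\Delta(A_t)+\frac12\phi(2e_j)$. By convexity,
\[
\phi(e_j+6Z_t)\ge2\phi(3Z_t)-\phi(-e_j)\ge2\phi(3Z_t)-\tfrac12\phi(-2e_j).
\]
Write $f(z)=\phi(2z)+\phi(-2z)$ and $P(M)=\E\phi(3M^{-1/2}g)$. We obtain
\begin{equation}\label{eq:oneround}
\E_t\Delta(A_t)\le12\gamma_t+f(e_j)-4P(M_t).
\end{equation}
The function $P$ is nonnegative and nonincreasing.

Let $M$ be the matrix at the end of stage $j-1$, or $M_0$ if $j=1$. The actions of
stage $j-1$ depend only on its center and its perturbations. They are thus
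independent of the reward noise of that stage and of $b^j$. Conditionally on these
actions,
\[
e_j=M^{-1}(\xi-\Lambda\theta_*),\qquad \xi\sim\cN(0,M-\Lambda).
\]
Since $f$ is even and $\xi$ is symmetric, multiplying $\Lambda\theta_*$ by an
independent random sign does not change $\E f(e_j)$. By Jensen's inequality,
replacing that sign by a $\cN(0,\pi/2)$ variable can only increase it. Also,
\[
M-\Lambda+\tfrac\pi2\Lambda\theta_*\theta_*^\top\Lambda\preceq\tfrac94M .
\]
Lemma~\ref{lem:gauss}(i) now bounds the conditional mean of $f(e_j)$ by
$\E f(\frac32M^{-1/2}g)=2P(M)$.

Let $N_j$ be the length of stage $j$, let $P_j$ be the expected value of $P$ at its
end, and let $P_0=P(M_0)$. When \eqref{eq:oneround} is summed, the terms $f(e_j)$
contribute at most $\sum_j2N_jP_{j-1}$. Round $1$ contributes $-4P_0$, which cancels
the terms with $j=1,2$ because $N_1=N_2=1$. Each stage $j\ge2$ contributes at most
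$-4N_jP_j$, which cancels the term $j+1$ because $N_{j+1}\le2N_j$.
\end{proof}

With a fixed center, the identity used for Thompson sampling is not available.
We use the potential $\psi(\mu,M)=\E h(\mu+Z)-h(\mu)$ instead. Jensen's inequality
and $h(\mu)\ge\ip{A,\mu}$ give
\begin{equation}\label{eq:psi}
0\le\psi(\mu,M)\le\gamma\le w(\cA,M).
\end{equation}

\begin{lemma}[One update]\label{lem:update}
If $\kappa(M)\le\kappa$, $L\ge1$ and $a\in\cA$, then
\[
a^\top Qa\le11\kappa L\bigl(\psi(\mu,M)-\psi(\mu,M+aa^\top)\bigr)
+\kappa e^{-L}w(\cA,M).
\]
\end{lemma}

\begin{proof}
Assume $a\ne0$. Put $\beta=\norm{a}^2_{M^{-1}}$ and $u=M^{-1}a/\sqrt\beta$, so that
$\norm{u}_M=1$. Let $Z_\perp\sim\cN(0,M^{-1}-uu^\top)$ and
$F(x)=\E h(\mu+Z_\perp+xu)$. The function $F$ is convex. By
Lemma~\ref{lem:gauss}(ii), its Lipschitz constant is at most
$\max_{a'\in\cA}\norm{a'}_{M^{-1}}\le\sqrt{\pi/2}\,w(\cA,M)$. So $F''$ is a positive
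measure of mass at most $\sqrt{2\pi}\,w(\cA,M)$.

Let $\varphi_v$ be the $\cN(0,v)$ density. The update changes the variance of the
coefficient of $u$ from $1$ to $1/(1+\beta)$ and leaves $Z_\perp$ unchanged. Denote
the decrease of $\psi$ by $\delta$. The definition of $G$ and the heat equation give
\[
a^\top Qa=\beta\,u^\top Gu=\beta\int\varphi_1(x)F''(dx),\qquad
\delta=\frac12\int_{1/(1+\beta)}^1\int\varphi_v(x)F''(dx)\,dv .
\]
The region $x^2>2L$ contributes at most $\kappa e^{-L}w(\cA,M)$ to $a^\top Qa$.
Let $\beta'=\min\{\beta,1/L\}$. If $x^2\le2L$ and $1/(1+\beta')\le v\le1$, then
$\varphi_v(x)\ge\varphi_1(x)/e$. This interval of $v$ has length at least
$\beta'/2$, so
\[
\delta\ge\frac{\beta'}{4e}\int_{x^2\le2L}\varphi_1(x)F''(dx).
\]
The claim follows from $\beta\le\kappa L\beta'$ and $4e\le11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $w_0=w(\cA,M_0)$. For a round $t$ in stage $j$, let $\psi_t=\psi(\mu_j/6,M_t)$
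and $\psi_t^+=\psi(\mu_j/6,M_t+A_tA_t^\top)$. Lemma~\ref{lem:update} with $L=4m$ gives
\[
s_t\le44\kappa m\,\E_t[\psi_t-\psi_t^+]+\kappa T^{-4}w_0 .
\]
Within a stage, $\psi_t$ is nonincreasing and lies in $[0,w_0]$. Hence, for a stage
of length $N$ and any positive nonincreasing function $n(\cdot)$ on $[0,\infty)$,
\begin{equation}\label{eq:telescope}
\E\sum_{t\in\text{stage}}n(\psi_t)s_t
\le44\kappa m\int_0^{w_0}n(x)\,dx+N\,n(0)\,\kappa T^{-4}w_0 .
\end{equation}
In both parts we apply Lemma~\ref{lem:key} in round $t$ with $n=n(\psi_t)$, and we
use $M_t\succeq M_0$.

\medskip\noindent\textbf{Part (a).}
Let $\Omega=\sqrt T\,W_T(\cA,\Lambda+\Voff)$. We may assume $\Omega>0$, since
otherwise $\cA=\{0\}$. For $0<n\le T/m$ we have $M_0\succeq(n/T)(\Lambda+\Voff)$.
So \eqref{eq:scale} gives $W_n(\cA,M_0)\le\Omega/\sqrt n$ and, taking $n=1$,
$w_0\le\sqrt{2\kappa}\,\Omega$. In a stage of length $N$ choose
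\[
\tau=2C_0\Omega\sqrt{\kappa m/N},\qquad
n(x)=\Bigl(\frac{2C_0\Omega}{x+\tau}\Bigr)^2\le\frac N{\kappa m}.
\]
Inequality \eqref{eq:key} gives $\gamma_t\le(\psi_t+\tau)/2+6n(\psi_t)s_t$. By
\eqref{eq:psi}, $\gamma_t\le\tau+12n(\psi_t)s_t$. Now \eqref{eq:telescope} gives
\[
\E\sum_{t\in\text{stage}}\gamma_t
\lesssim N\tau+\frac{\kappa m\Omega^2}\tau+w_0
\lesssim\Omega\sqrt{\kappa mN}.
\]
The square roots of the stage lengths sum to $O(\sqrt T)$. Lemma~\ref{lem:cancel}
completes the proof of (a).

\medskip\noindent\textbf{Part (b).}
Take $c_0=1/(200C_0)$ and let $B=\sum_{i\le\ell}\epsilon_in_i$. We may assume $B>0$,
by increasing $n_0$ and passing to the limit. We may also assume $\kappa B\le T$,
since otherwise $\Reg_T\le2T$ suffices. As $\cA(\epsilon_0)=\cA$, inequalities
\eqref{eq:scale} and \eqref{eq:budgets} give $w_0\le2c_0\sqrt{1+T}\le T$.

Partition $\cA$ into the cells $\{\epsilon_i/2<\Delta\le\epsilon_i\}$ for
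$0\le i\le\ell$, and a last cell $\cA(\epsilon_\ell/2)$. Attach the pair
$(\epsilon_i,n_i)$ to cell $i$, and the pair $(\epsilon_\ell,n_\ell)$ to the last
cell. Consider a cell $\cC$ with pair $(\epsilon,\bar n)$, and let $q\ge p>0$ be its
probabilities in Lemma~\ref{lem:key}. Its closure lies in $\cA(\epsilon)$, so by
\eqref{eq:budgets} and \eqref{eq:scale},
\[
W_{qn}(\overline\cC,M_t)\le\frac{c_0\epsilon}{\sqrt m}
\max\Bigl\{1,\sqrt{\frac{\bar n}{pn}}\Bigr\}.
\]
The tangent line at $p=e^{-m}$ gives $p\log(e/p)\le mp+e^{-m}\le m(p+1/T)$. Therefore
\[
\chi(p)W_{qn}(\overline\cC,M_t)
\le c_0\epsilon\sqrt{(p+1/T)\max\{p,\bar n/n\}}
\le c_0\epsilon\Bigl(p+\frac1T+\frac{\bar n}n\Bigr).
\]
We sum this over the cells. The values $\epsilon$ sum to at most $6$, and the values
$\epsilon\bar n$ sum to at most $2B$. Without the last cell, the values $\epsilon p$
sum to at most $2\E_t\Delta(A_t)$. The last cell adds at most $\epsilon_\ell$. If it
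equals $\{a_*\}$, it adds at most $\epsilon_\ell(1-q)\le2\E_t\Delta(A_t)$. Put
$\bar\epsilon=0$ in that case, and $\bar\epsilon=\epsilon_\ell$ otherwise. Then
\eqref{eq:keylocal} gives
\[
\gamma_t\le\frac1{200}\Bigl(4\E_t\Delta(A_t)+\bar\epsilon+\frac6T+\frac{2B}n\Bigr)+6ns_t .
\]
Choose $n(x)=B/(x+1/T)$ and use $\psi_t\le\gamma_t$. After rearranging,
\[
\gamma_t\le\frac1{48}\E_t\Delta(A_t)+\bar\epsilon+\frac1T+7n(\psi_t)s_t .
\]
Summing \eqref{eq:telescope} over the $m$ stages gives
\[
\E\sum_{t\le T}n(\psi_t)s_t\le44\kappa m^2B\log(1+T^2)+\kappa B/T\lesssim\kappa m^3B.
\]
By Lemma~\ref{lem:cancel},
$\Reg_T\le\frac14\Reg_T+O(T\bar\epsilon+1+\kappa m^3B)$.
Since $T\epsilon_\ell\ge1/2$, this proves both statements in (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The first two claims combine Theorem~\ref{thm:main}(a), Lemma~\ref{lem:rank} and
Remark~\ref{rem:regimes}. The last is trivial if $\Delta_{\min}\le1/T$. Otherwise
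choose $\ell\le m$ with $\epsilon_\ell/2<\Delta_{\min}\le\epsilon_\ell$.
Lemma~\ref{lem:rank} gives $W_n(\cA,M_0)\le k/\sqrt n+\sqrt m\,\rho_k$. So
$n_i=4mk^2/(c_0\epsilon_i)^2$ satisfies \eqref{eq:budgets}, and
$\sum_{i\le\ell}\epsilon_in_i\lesssim mk^2/\Delta_{\min}$. Apply the last statement of
Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Regret Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The change of variables $a\mapsto\Voff^{-1/2}a$, $\theta\mapsto\Voff^{1/2}\theta$
preserves all quantities in the statement. So assume $\Voff=I$. Then $\Sigma_F(I)$
is the orthogonal projection $\Pi_F$. Write $\Phi=\Phi_T(\cK,I)$ and
$\norm{z}_*=\max_{a\in\cK}\ip{a,z}$.

\emph{Step 1 (A convex relaxation).}
For a symmetric matrix $0\preceq R\preceq I$, let $F$ be spanned by its eigenvectors
with eigenvalue at most $1/2$. The codimension of $F$ is at most $2\tr R$, and
$\Pi_F\preceq4(I-R)^2$. By Lemma~\ref{lem:gauss}(i),
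\begin{equation}\label{eq:relax}
\frac{\tr R}{\sqrt T}+\E\norm{(I-R)g}_*\ge\frac\Phi2 .
\end{equation}

\emph{Step 2 (A dual certificate).}
Let $\cH$ be the set of matrices $\E[f(g)g^\top]$, where $f:\R^d\to\cK$ is measurable.
It is convex, and it is compact because these functions form a weakly compact
subset of $L_2$. Rotating $g$ shows that $\cH$ is invariant under right
multiplication by orthogonal matrices. By convexity, it is closed under right
multiplication by any matrix of operator norm at most one. For every matrix $X$,
\[
\max_{H\in\cH}\tr(H^\top X)=\max_f\E\ip{f(g),Xg}=\E\norm{Xg}_* .
\]
By \eqref{eq:relax} and the minimax theorem, some $H_0\in\cH$ satisfies
\[
\frac{\tr R}{\sqrt T}+\tr\bigl(H_0(I-R)\bigr)\ge\frac\Phi2
\qquad\text{for all }0\preceq R\preceq I.
\]
Take a singular value decomposition $H_0=O_1\diag(\alpha_i)O_2^\top$. Let $R$ project
onto the right singular vectors with $\alpha_i>T^{-1/2}$. A trace is at most the sum
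of the singular values, so $\sum_i\min\{\alpha_i,T^{-1/2}\}\ge\Phi/2$. The matrix
$O_1\diag(\min\{\alpha_i,T^{-1/2}\})O_1^\top$ is $H_0$ times a contraction. Scaling it
down gives $H\in\cH$ with
\begin{equation}\label{eq:certificate}
0\preceq H\preceq T^{-1/2}I,\qquad \tr H=\omega:=\tfrac12\min\{1,\Phi\}.
\end{equation}

\emph{Step 3 (The action set).}
Define the symmetric convex compact set
\[
\cA=\cK\cap\Bigl\{\frac{Hx}{8K}:x^\top Hx\le16\omega\Bigr\}.
\]
Cauchy--Schwarz and $H^3\preceq H/T$ give
\begin{equation}\label{eq:hardset}
0\le h(z)\le\frac{\sqrt\omega}{2K}\norm{z}_H\quad(z\in\R^d),\qquad
a^\top Ha\le\frac\omega{4T}\quad(a\in\cA).
\end{equation}
Let $Y=g^\top Hg$. Then $\E Y=\omega$ and $\E Y^2\le3\omega^2$. By
Lemma~\ref{lem:pisier}, $\E\norm{Hg}_\cK^2\le K^2$. Hence
\[
\E\bigl[Y\mathbf 1\{Y>16\omega\}\bigr]\le\frac{3\omega}{16},\qquad
\E\bigl[Y\mathbf 1\{\norm{Hg}_\cK>8K\}\bigr]\le\frac{\sqrt3\,\omega}8 .
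\]
These two bounds sum to less than $\omega/2$. Outside the two events,
$Hg/(8K)\in\cA$, and so $h(g)\ge Y/(8K)$. Thus $\E h(g)\ge\omega/(16K)$.

\emph{Step 4 (No learner collects this value).}
Let $\theta_*=\sigma g$ with $\sigma=1/32$, so that $\E h(\theta_*)\ge2\sigma^2\omega/K$.
Fix any learner and a round $t\le T$. The posterior has some mean $\mu_t$ and
covariance $(\sigma^{-2}I+D_t)^{-1}$, where $D_t=I+\sum_{r<t}A_rA_r^\top$. By the law
of total covariance and Lemma~\ref{lem:gauss}(iii),
\[
\E[\mu_t\mu_t^\top]=\sigma^2I-\E(\sigma^{-2}I+D_t)^{-1}\preceq\sigma^4\,\E D_t .
\]
By \eqref{eq:certificate} and \eqref{eq:hardset}, $\tr(HD_t)\le2\omega$ on every
history. Therefore
\[
\E\ip{A_t,\theta_*}=\E\ip{A_t,\mu_t}\le\E h(\mu_t)
\le\frac{\sqrt\omega}{2K}\sqrt{2\sigma^4\omega}\le\frac{\sigma^2\omega}K .
\]
Each round thus has Bayesian regret at least $\sigma^2\omega/K$.

\emph{Step 5 (Bounded gaps).}
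All gaps are at most $2h(\theta_*)$. By \eqref{eq:hardset}, the parameters with
$h(\theta_*)>1$ contribute at most
\[
2\E h(\theta_*)^2\le\frac{\sigma^2\omega^2}{2K^2}\le\frac{\sigma^2\omega}{4K}
\]
to the Bayesian regret of a round. So some $\theta_*$ with $h(\theta_*)\le1$ has
$\Reg_T\ge T\sigma^2\omega/(2K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound fix a compact
$\cA\subseteq\cK$, and let $k$ and $F$ attain $\Phi=\Phi_T(\cK,\Voff)$. If
$\Phi>1/(4\sqrt m)$, the bound $\Reg_T\le2T$ suffices. Otherwise
$n:=4km\le\sqrt{mT}\le T$, and Lemma~\ref{lem:gauss}(ii) gives
\begin{equation}\label{eq:residualvar}
a^\top\Sigma_F(\Voff)a\le\frac\pi2\Phi^2\le\frac1{4m}\qquad(a\in\cA).
\end{equation}
Choose $a_1,\dots,a_n\in\cA$ to maximize the determinant of
$M=\Voff+\sum_ia_ia_i^\top$. We claim that $\norm{a}^2_{M^{-1}}\le1/m$ on $\cA$.
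For $k=0$ this is \eqref{eq:residualvar}. For $k\ge1$ we use the exchange argument
of \citet{fedorov}. Let $\tau_i=\norm{a_i}^2_{M^{-1}}$. As in the proof of
Lemma~\ref{lem:rank}, $M^{-1}=S+\Sigma_F(M)$ with $S\succeq0$ and $\tr(SM)=k$. So
$\sum_i\tau_i\le k+n/(4m)$, and some $\tau_i$ is at most $1/(2m)$. Put
$M'=M-a_ia_i^\top$. Replacing $a_i$ by $a\in\cA$ cannot increase the determinant, so
\[
\norm{a}^2_{M^{-1}}\le\norm{a}^2_{M'^{-1}}\le\norm{a_i}^2_{M'^{-1}}
=\frac{\tau_i}{1-\tau_i}\le\frac1m .
\]
Play $a_1,\dots,a_n$, at a cost of at most $8km\le8k\sqrt{mT}$, and add the
observations to the offline data. The result is a fixed design with matrix $M$ and
$\kappa(M/m)=1$. In the remaining rounds run Algorithm~\ref{alg} with $\Lambda=0$ and
horizon $T$. By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:rank}, its regret is
$O(\sqrt m\,T\Phi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
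We hide long actions from the oracle, as in lower bounds for estimating the radius
of a convex body \citep{brieden}. Let $u_1,\dots,u_d$ be a uniformly random
orthonormal basis, and put
\[
r^2=\frac d{2\log(2dJ)},\qquad \cA=B_2^d\cup\{ru_1,\dots,ru_d\}.
\]
All actions have squared norm at most $d$, so $\kappa(\Voff/m)=1$. The uniform design
on the points $ru_i$ has $V(\lambda)=r^2I/d$. Its width is at most
$\sqrt{d/T}\,(\sqrt d/r+\sqrt{2\log(2d)})$, which is the displayed bound.

Run the learner with the same noise and internal randomness on $\cA$ and on $B_2^d$.
Let both oracles return $0$ on the query $0$. The run on $B_2^d$ is independent of
the basis. For a fixed query $v\ne0$, the answers can differ only if
$r\ip{u_i,v}\ge\norm{v}_2$ for some $i$. By the spherical cap bound
\citep[Lemma~2.2]{ball}, this has probability at most $de^{-d/(2r^2)}=1/(2J)$. So,
conditionally on the run on $B_2^d$, the two runs agree with probability at least
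$1/2$. When they agree, the regret on $\cA$ is at least the regret on $B_2^d$.
Finally, for $\Voff=(T/d)I$ and $T\ge d^2$, every learner on $B_2^d$ has regret
$\gtrsim d\sqrt T$ for some $\theta_*$
\citep[Corollary~5.1, with $\Toff=T$]{source}.
\end{proof}

\section{Technical Results}

\begin{lemma}[Gaussian and matrix inequalities]\label{lem:gauss}
Let $Z\sim\cN(0,\Sigma)$.
\begin{enumerate}
\item[(i)] If $Z'\sim\cN(0,\Sigma')$ with $\Sigma\preceq\Sigma'$, then
$\E f(Z)\le\E f(Z')$ for every convex Lipschitz $f$.
\item[(ii)] Let $S=\max_{a\in\cB}|\ip{a,Z}|$ for a compact set $\cB$. Then
$\max_{a\in\cB}\norm{a}_\Sigma\le\sqrt{\pi/2}\,\E S$. For every event $E$ on the same
probability space, $\E[S\mathbf 1_E]\le3\chi(\bP(E))\,\E S$.
\item[(iii)] If $M\succ0$ and $D\succeq0$, then
$M^{-1}-(M+D)^{-1}\preceq M^{-1}DM^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), add independent Gaussian noise to $Z$ and use Jensen's inequality. The
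first claim of (ii) follows from $\E|\ip{a,Z}|=\sqrt{2/\pi}\norm{a}_\Sigma$. Let
$v=\max_{a\in\cB}\norm{a}_\Sigma$ and $p=\bP(E)>0$. Gaussian concentration
\citep[Theorem~5.5]{blm} gives $\E e^{x(S-\E S)}\le e^{x^2v^2/2}$ for $x>0$. By
Jensen's inequality, $e^{x\E[S-\E S\mid E]}\le e^{x^2v^2/2}/p$. Optimizing over $x$,
\[
\E[S\mid E]\le\E S+v\sqrt{2\log(1/p)}
\le\bigl(1+\sqrt{\pi\log(1/p)}\bigr)\E S\le3\sqrt{\log(e/p)}\,\E S .
\]
For (iii), apply $I-(I+X)^{-1}\preceq X$ to $X=M^{-1/2}DM^{-1/2}$.
\end{proof}

\begin{lemma}[Gaussian splitting; {\citealp[Lemma~F.1]{source}}]\label{lem:split}
Draw $z_1,\dots,z_m$ independently from $\cN(0,\Voff/m)$, independently of the data,
and let $\bar z$ be their mean. The vectors $b^j=\frac1m\sum_sy_sx_s+z_j-\bar z$ are
independent, and each has law $\cN(\Voff\theta_*/m,\Voff/m)$.
\end{lemma}

\begin{lemma}[$K$-convexity; {\citealp[Chapter~2]{pisier}}]\label{lem:pisier}
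Let $\norm{\cdot}_\cK$ be a norm on $\R^d$. Let $K$ be the least constant such that,
for every square-integrable $f:\R^d\to\R^d$ and $H=\E[f(g)g^\top]$,
\[
\E\norm{Hg}_\cK^2\le K^2\,\E\norm{f(g)}_\cK^2 .
\]
Then $1\le K\le C\log(2d)$ for a universal constant $C$.
\end{lemma}

\end{document}
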